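\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{tikz}

\theoremstyle{definition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\RR{\mathbb{R}}
\def\XX{\mathcal{X}}
\def\FF{\mathcal{F}}
\def\sfP{\mathsf{P}}
\def\sfC{\mathsf{C}}
\def\sfT{\mathsf{T}}
\def\sfB{\mathsf{B}}

\begin{document}

\title{Marginal stochastic choice under restrictions on triples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Azrieli and Rehbeck showed that random utility has no testable implications, beyond feasibility, for the marginal frequencies of menus and of choices. We determine when this remains true if the population's preferences must obey a restriction on triples of alternatives that ignores labels and survives the removal of agents. With $n\ge 4$ alternatives, such a restriction adds no testable implications if and only if it is implied by one of two conditions. The first is that no two agents rank a triple in opposite ways. The second is that every triple is ranked in at most three ways and has a member that is never in the middle. In both cases $n$ preference types suffice. The second condition can always be met by a population that is both single crossing and group separable. The first is met by a parametric model which, given a tie-breaking order, pins down choice probabilities in every menu that occurs. Single crossing with respect to a prescribed order also adds no implications, while for $n\ge 4$ single-peakedness is refutable even if its axis is unknown.
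\end{abstract}

\newpage
\section{Introduction}\label{sec-intro}

Applications of the random utility model (RUM) seldom allow preferences to vary freely across the population. Agents are often assumed to be ordered by a single trait, to have single-peaked preferences, or to sort the alternatives into the same nested categories. Such assumptions can be tested when choices are recorded menu by menu. It is less clear which of them can be tested with aggregate data.

\citet{AR22} introduced a framework for this kind of question. The analyst knows the distribution $\mu$ of the menus that agents face and the distribution $\lambda$ of the alternatives that they choose, and nothing else. The pair $(\mu,\lambda)$ is \emph{rationalizable}, meaning consistent with some way of choosing from menus, exactly when
\begin{equation}\label{eqn-core}
\sum_{a\in A}\lambda(a)\ \ge\ \sum_{B\subseteq A}\mu(B)\qquad\text{for every menu } A. \tag{$*$}
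\end{equation}
Their central result is that every such pair is generated by a RUM. The proof writes $\lambda$ as a mixture of the choice distributions of the $n!$ orders of the $n$ alternatives, with no control over which orders appear together. They close by asking what happens under further assumptions, and name single crossing and single-peakedness among the candidates.

In this paper we show that their conclusion holds for much smaller models, and within a natural class we find the smallest ones. The class consists of all \emph{restrictions on triples}. Such a restriction lists the sets of rankings of three alternatives that may coexist in the population. It does not depend on the names of the alternatives, and it continues to hold when agents are removed. The value restrictions of \citet{Sen66} are the best known examples.

Our main result, Proposition \ref{prop-main}, says that for $n\ge 4$ a restriction on triples adds nothing to (\ref{eqn-core}) if and only if it is implied by one of the following conditions:
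\begin{enumerate}
\item[(I)] No two agents rank any three alternatives in exactly opposite ways.
\item[(II)] Any three alternatives are ranked in at most three ways, and one of the three is never ranked between the other two.
\end{enumerate}
Thus every rationalizable dataset is generated by a population that satisfies (I), and also by one that satisfies (II). Each population needs at most $n$ types, and this bound is tight. Every restriction on triples that is implied by neither condition is refuted by an open set of rationalizable datasets. We also settle the case $n=3$, where there is a third minimal restriction.

Each condition comes from a simple model of behavior. For (I), agents round the qualities of the alternatives to whole grades, each with her own offset, and break ties by a common order. For every $\mu$ and every tie-breaking order, this model generates all $\lambda$ that satisfy (\ref{eqn-core}), boundary points included. Given the tie-breaking order, the marginals determine its choice probabilities in every menu in the support of $\mu$.

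For (II), the alternatives are arranged in a binary tree of categories, and at each node an agent ranks one branch above the other according to whether her type is below a threshold. The tree may depend on the data. The resulting population is single crossing and group separable at the same time, so marginal data cannot refute even the conjunction of these two assumptions.

The two candidates of Azrieli and Rehbeck turn out to behave differently. Single crossing adds no implications, even when the order of the alternatives is fixed in advance. Single-peakedness does add implications for $n\ge 4$, even when the analyst may choose the axis after seeing the data, and may choose a different axis for each triple.

\subsection{Literature review}

The closest work is \citet{AR22}, whose Proposition 2 we strengthen. That result rests on the description of the core of a convex game by \citet{Shapley71}; see also \citet{Weber88}. A later version \citep{AR25} adds that any restriction on the domain of feasible orders limits the set of rationalizable marginals.\footnote{Numbered references are to the 2022 version. Our description of the later version follows its abstract.} This is consistent with our findings. The restrictions studied here exclude no individual order, and constrain only which orders occur together.

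Conditions on triples have a long history in social choice. Group separability is due to \citet{Inada64}, and its description by trees appears in \citet{Karpov19}. Domains that are single-peaked on each triple are studied by \citet{Slinko19}, and our four-alternative example uses the known observation that in such a domain at most two alternatives are ever ranked last. \citet{ELP22} survey the area. \citet{ABL17} characterize single-crossing and single-peaked RUMs when conditional choice probabilities are observed. \citet{Boehmer23} ask whether a different aggregate, the frequency with which each alternative occupies each rank, can be generated by a structured profile.

Several of our tools are familiar. The existence and uniqueness arguments for the rounding model follow the logic of demand inversion under substitutability \citep{Berry94,BGH13}. Rounding with a common random offset is the device behind systematic sampling \citep{Madow49}. For single crossing we use a one-dimensional pure characteristics model \citep{BP07}. Splitting a convex game along a binding core constraint goes back to \citet{Shapley71}; the new step is to let the game vary with the agent's type, so that a single threshold suffices at each node. Finally, \citet{DSW25} and \citet{BDW26} triangulate permutahedra, and so also express their points as structured mixtures of few vertices. Their simplices are chains in the Bruhat order, constructed for the study of braid groups.

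\section{Preliminaries}\label{sec-prelim}

Let $X$ be a set of $n\ge 3$ alternatives, $\XX$ the collection of its non-empty subsets (menus), and $O$ the set of strict total orders on $X$. We abbreviate $a\succ b\succ c$ to $abc$. For a finite set $Y$, $\Delta(Y)$ is the set of distributions on $Y$, and for $p\in\RR^Y$ we write $p(A)=\sum_{a\in A}p(a)$.

A \emph{dataset} is a pair $(\mu,\lambda)\in\Delta(\XX)\times\Delta(X)$. It is \emph{rationalizable} if there are distributions $\pi(\cdot|A)\in\Delta(A)$ with $\lambda(a)=\sum_{A\ni a}\mu(A)\pi(a|A)$ for all $a$. For $\succ\in O$, let $\lambda_\succ(a)$ be the $\mu$-probability of the menus whose $\succ$-best element is $a$. A distribution $\nu\in\Delta(O)$ \emph{RUM rationalizes} $(\mu,\lambda)$ if $\lambda=\sum_{\succ}\nu(\succ)\lambda_\succ$.

A \emph{game} on $Y$ is a function $v:2^Y\to\RR$ with $v(\emptyset)=0$. It is \emph{convex} if $v(A\cup B)+v(A\cap B)\ge v(A)+v(B)$ for all $A,B\subseteq Y$. Its core is
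$$Core(v)=\{p\in\RR^Y:\ p(Y)=v(Y)\text{ and }p(A)\ge v(A)\text{ for all }A\subseteq Y\}.$$
The \emph{marginal vector} of $v$ for an order $\succ$ on $Y$ is given by
$$m(v,\succ)(a)=v(\{a\}\cup\{b:a\succ b\})-v(\{b:a\succ b\}).$$
If $\succ$ ranks all of $S$ below all of $Y\setminus S$, then the coordinates in $S$ telescope and $m(v,\succ)(S)=v(S)$.

The game $v_\mu(A)=\sum_{B\subseteq A}\mu(B)$ is convex, and $m(v_\mu,\succ)=\lambda_\succ$. Condition (\ref{eqn-core}) says that $\lambda\in Core(v_\mu)$. Our benchmark is the following.

\begin{proposition}\label{prop-AR}
\citep[Propositions 1 and 2]{AR22} A dataset $(\mu,\lambda)$ is rationalizable if and only if $\lambda\in Core(v_\mu)$, and this holds if and only if some $\nu\in\Delta(O)$ RUM rationalizes it.
\end{proposition}

We also recall some properties of a set of orders $D\subseteq O$. It is \emph{single crossing} with respect to $\rhd\in O$ if it can be listed as $\succ_1,\ldots,\succ_k$ so that $a\rhd b$ and $a\succ_i b$ imply $a\succ_j b$ for all $j>i$. It is \emph{single-peaked} with axis $\rhd$ if, whenever $a\rhd b\rhd c$, no order in $D$ ranks $b$ last among the three. It is \emph{group separable} if every set of two or more alternatives can be split into two non-empty parts so that each order in $D$ ranks one of the parts entirely above the other.

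\section{Restrictions on triples}\label{sec-triples}

A \emph{pattern} is a non-empty set of strict orders on three alternatives. Patterns that differ only by a renaming of the alternatives are regarded as the same.

\begin{definition}
A \emph{restriction on triples} is a collection $\FF$ of patterns that contains every non-empty subset of each of its members. A set $D\subseteq O$ \emph{satisfies} $\FF$ if the orders that $D$ induces on any three alternatives form a pattern in $\FF$. A dataset is \emph{$\FF$-rationalizable} if it is RUM rationalized by some $\nu$ whose support satisfies $\FF$. We say that $\FF$ \emph{has no testable implications} on $X$ if every rationalizable dataset is $\FF$-rationalizable.
\end{definition}

Four patterns play a special role:
\begin{align*}
\text{the path}\quad \sfP&=\{bac,\,abc,\,acb\}, & \text{the cycle}\quad \sfC&=\{abc,\,bca,\,cab\},\\
\text{the top swap}\quad \sfT&=\{abc,\,bac,\,cba\}, & \text{the bottom swap}\quad \sfB&=\{abc,\,acb,\,cba\}.
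\end{align*}
Three distinct orders form a top swap when some alternative is last in two of them and first in the third. They form a bottom swap when some alternative is first in two of them and last in the third. On a given triple the four patterns have $6$, $2$, $6$ and $6$ copies, respectively, so they account for all $20$ sets of three orders. Figure \ref{fig-patterns} displays them.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.72]
\foreach \s/\p/\q/\r/\nm in {0/120/180/240/P, 4.1/180/60/300/C, 8.2/180/120/0/T, 12.3/180/240/0/B}{
\begin{scope}[xshift=\s cm]
\draw[fill=black!15] (\p:1)--(\q:1)--(\r:1)--cycle;
\draw[thick] (0:1)--(60:1)--(120:1)--(180:1)--(240:1)--(300:1)--cycle;
\foreach \g/\lb in {180/abc,120/bac,60/bca,0/cba,300/cab,240/acb}{\node at (\g:1.42) {\scriptsize $\lb$};}
\node at (0,-1.9) {$\mathsf{\nm}$};
\end{scope}}
\end{tikzpicture}
\caption{The four patterns with three orders. Neighboring vertices differ by an adjacent swap, and opposite vertices are opposite orders.}\label{fig-patterns}
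\end{figure}

Whether $\FF$ can be refuted depends only on which of these four patterns it allows. This is our main result.

\begin{proposition}\label{prop-main}
Let $n\ge 4$ and let $\FF$ be a restriction on triples. The following are equivalent:
\begin{enumerate}
\item $\FF$ has no testable implications on $X$.
\item Every rationalizable dataset is RUM rationalized by some $\nu$ whose support satisfies $\FF$ and has at most $n$ orders.
\item $\{\sfP,\sfC\}\subseteq\FF$ or $\{\sfT,\sfB\}\subseteq\FF$.
\end{enumerate}
For $n=3$ the same equivalence holds once $\{\sfP,\sfT\}\subseteq\FF$ is added to condition 3 as a third possibility. Whenever the conditions fail, there is a non-empty open subset of $\Delta(\XX)\times\Delta(X)$ whose members are rationalizable but not $\FF$-rationalizable.
\end{proposition}

The bound in condition 2 cannot be lowered: if $\mu(X)=1$ and $\lambda$ has full support, then each alternative must be the favorite of some type. Sections \ref{sec-rounding} and \ref{sec-tree} construct the two kinds of rationalization, and Section \ref{sec-testable} completes the proof. The next lemma, proved in the Appendix, translates between patterns and more familiar conditions.

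\begin{lemma}\label{lemma-patterns}
Let $E$ be a non-empty set of orders on three alternatives.
\begin{enumerate}
\item[(i)] $E$ has no two opposite orders if and only if it is contained in a copy of $\sfP$ or $\sfC$.
\item[(ii)] $E$ has at most three orders, with some alternative never in the middle, if and only if it is contained in a copy of $\sfT$ or $\sfB$.
\item[(iii)] Each alternative is last in some order of $E$ if and only if $E$ contains a copy of $\sfB$ or $\sfC$. Each alternative is first in some order of $E$ if and only if $E$ contains a copy of $\sfT$ or $\sfC$.
\end{enumerate}
\end{lemma}

By parts (i) and (ii), we have the following.

\begin{corollary}
For $n\ge4$, conditions (I) and (II) of the Introduction are the only minimal restrictions on triples that have no testable implications. Among the restrictions that exclude the Condorcet cycle $\sfC$ and have no testable implications, (II) is the smallest.
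\end{corollary}

\section{The rounding model}\label{sec-rounding}

Suppose that agents agree on the quality of each alternative but perceive it coarsely. They differ in where they draw the lines between grades.

\begin{definition}
Fix a tie-breaking order $\rhd\in O$ and qualities $\tau\in\RR^X$. An agent of type $\theta$ gives alternative $a$ the grade $\lfloor\tau_a+\theta\rfloor$. Her order $\succ_\theta$ ranks higher grades first and follows $\rhd$ within a grade. Let $\nu_\tau$ be the distribution of $\succ_\theta$ when $\theta$ is uniform on $[0,1)$, and let $\pi_\tau(a|A)$ be the probability that $a$ is $\succ_\theta$-best in $A$.
\end{definition}

The order $\succ_\theta$ is defined for all real $\theta$ and has period one. Hence adding a constant to all qualities leaves $\nu_\tau$ unchanged. Like the Luce model, the rounding model therefore has $n-1$ free parameters.

\begin{proposition}\label{prop-rounding}
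Fix $\rhd\in O$.
\begin{enumerate}
\item For every $\tau$, the support of $\nu_\tau$ has at most $n$ orders, and no two of them rank a triple in opposite ways. Moreover, whenever $a\in A$ and $|A|\ge 2$,
\begin{equation}\label{eqn-min}
\pi_\tau(a|A)=\min_{b\in A\setminus\{a\}}\pi_\tau(a|\{a,b\}).
\end{equation}
\item Every rationalizable dataset is RUM rationalized by $\nu_\tau$ for some $\tau\in[0,n-1]^X$.
\end{enumerate}
\end{proposition}

The second part relies on a fixed point lemma, which we state for general games. Its proof is in the Appendix.

\begin{lemma}\label{lemma-onto}
Let $\tau\mapsto\nu_\tau$ be any continuous map from $\RR^X$ to $\Delta(O)$ such that $\tau_a-\tau_b\ge1$ implies $a\succ b$ with $\nu_\tau$-probability one. For every game $v$ on $X$ and every $p\in Core(v)$ there is $\tau\in[0,n-1]^X$ with $p=\sum_\succ\nu_\tau(\succ)\,m(v,\succ)$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop-rounding}]
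View $\theta$ as a point of the circle $\RR/\mathbb{Z}$. The order $\succ_\theta$ can change only where $\tau_a+\theta$ is an integer for some $a$. These points cut the circle into at most $n$ arcs, so the support has at most $n$ orders.

Let $e_{ab}=1$ if $a\rhd b$ and $e_{ab}=0$ otherwise, and let $\phi_a(\theta)$ be the fractional part of $\tau_a+\theta$. For $b\ne a$ we have $a\succ_\theta b$ if and only if $\lfloor\tau_b+\theta\rfloor<\lfloor\tau_a+\theta\rfloor+e_{ab}$. The right-hand side is an integer, so the floor on the left can be dropped. This gives
\begin{equation}\label{eqn-nested}
a\succ_\theta b\quad\Longleftrightarrow\quad \phi_a(\theta)<\tau_a-\tau_b+e_{ab}.
\end{equation}
For fixed $a$, the sets $\{\theta:a\succ_\theta b\}$ are therefore nested as $b$ varies. This proves (\ref{eqn-min}). It also shows that $bac$ and $cab$ cannot both occur, since $a$ beats only $c$ in the former and only $b$ in the latter. This proves part 1.

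If $|\tau_a-\tau'_a|\le\eta$ for all $a$, then $\tau$ and $\tau'$ produce the same grades outside a set of types of measure at most $n\eta$. Hence $\nu_\tau$ is continuous in $\tau$. By (\ref{eqn-nested}), $\tau_a-\tau_b\ge1$ implies $a\succ_\theta b$ for all $\theta$. Part 2 now follows from Lemma \ref{lemma-onto} with $v=v_\mu$ and $p=\lambda$.
\end{proof}

The unrestricted RUM does not allow conditional choice probabilities to be recovered from the marginals. The rounding model does, once $\rhd$ is given.

\begin{proposition}\label{prop-ident}
Fix $\rhd\in O$ and suppose that $\nu_\tau$ and $\nu_{\tau'}$ RUM rationalize the same dataset $(\mu,\lambda)$. Then $\pi_\tau(\cdot|A)=\pi_{\tau'}(\cdot|A)$ for every menu $A$ with $\mu(A)>0$. If all binary menus have positive probability, then the equality holds for every menu.
\end{proposition}

See the Appendix for the proof. For comparison, Proposition 5 of \citet{AR22} inverts the Luce model on the interior of the core, assuming that each pair of alternatives shares a menu in the support of $\mu$. The rounding model reaches the whole core, and needs no assumption on $\mu$ to identify choices in the menus that occur. To extrapolate to other menus we use a stronger support assumption than theirs.

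\begin{example}\label{example-rounding}
Take the dataset of Example 1 in \citet{AR22}. Here $X=\{a,b,c\}$, each of the four menus with at least two alternatives has probability $1/4$, and $\lambda$ is uniform. With $a\rhd b\rhd c$ and $\tau=(0,1/3,2/3)$, the three thirds of $[0,1)$ have the orders $abc$, $cab$ and $bca$. By symmetry they generate the uniform $\lambda$. Proposition \ref{prop-ident} implies that every rounding rationalization with this $\rhd$ has $\pi_\tau(a|\{a,b\})=2/3$. Exchanging the roles of $a$ and $b$ gives $1/3$ instead, so knowledge of $\rhd$ cannot be dispensed with.
\end{example}

\section{Single crossing and group separability}\label{sec-tree}

We now turn to populations that are ordered by a single trait. We first let the data determine the order of the alternatives, and then take that order as given.

\subsection{Switching trees}

\begin{definition}
A \emph{switching tree} on a finite set $Y$ is a rooted tree whose leaves are the elements of $Y$, in which each internal node has a left branch, a right branch and a threshold $t\in[0,1]$. It assigns an order $\succ_\theta$ to each type $\theta\in[0,1)$. At a node with threshold $t$, this order ranks the whole left branch above the whole right branch if $\theta<t$, and below it if $\theta\ge t$. The tree \emph{generates} the distribution of $\succ_\theta$ for uniform $\theta$.
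\end{definition}

\begin{proposition}\label{prop-tree}
Every rationalizable dataset is RUM rationalized by a distribution generated by a switching tree on $X$. The support of such a distribution has at most $n$ orders, is group separable, and is single crossing with respect to the right-to-left order of the leaves. On each triple it induces a subset of a copy of $\sfT$ or $\sfB$.
\end{proposition}

A direct induction on $X$ runs into a difficulty. The menus in which two members of a branch compete depend on whether that branch is ranked above or below the other one, and hence on $\theta$. We therefore prove a stronger statement, in which each type has its own game. A family $(v_\theta)_{\theta\in[0,1)}$ is \emph{piecewise constant} if it is constant on each of finitely many intervals that partition $[0,1)$.

\begin{lemma}\label{lemma-tree}
Let $(v_\theta)$ be a piecewise constant family of convex games on a non-empty finite set $Y$, and let $p\in Core\big(\int_0^1v_\theta\,d\theta\big)$. There is a switching tree on $Y$ such that
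$$p=\int_0^1 m(v_\theta,\succ_\theta)\,d\theta.$$
\end{lemma}

\begin{proof}
We use induction on $|Y|$. The case $|Y|=1$ is immediate, so let $|Y|\ge2$.

We first choose the root. For $t\in[0,1]$ and $A\subseteq Y$ put
$$g_t(A)=\int_0^t\big[v_\theta(Y)-v_\theta(Y\setminus A)\big]\,d\theta+\int_t^1v_\theta(A)\,d\theta.$$
This is the total that $A$ would receive if types below $t$ ranked it at the top and the other types ranked it at the bottom. For every $t$ we have $g_t(\emptyset)=0$ and $g_t(Y)=p(Y)$. The set of $t\in[0,1]$ for which
\begin{equation}\label{eqn-gt}
p(A)\ge g_t(A)\qquad\text{for all }A\subseteq Y
\end{equation}
is closed and contains $0$. From now on let $t$ be its largest element.

We claim that $p(S)=g_t(S)$ for some $S\notin\{\emptyset,Y\}$. If $t<1$ this follows from continuity, since otherwise $t$ could be increased. If $t=1$, then the core inequality for $Y\setminus A$ gives $p(A)\le g_1(A)$ for every $A$, so any $S$ will do. Fix such an $S$ and let $R=Y\setminus S$. The root will have left branch $S$, right branch $R$ and threshold $t$.

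Next, define games on $S$ and on $R$ by
$$v^S_\theta(A)=\begin{cases}v_\theta(A\cup R)-v_\theta(R)&\theta<t\\ v_\theta(A)&\theta\ge t,\end{cases}
\qquad
v^R_\theta(B)=\begin{cases}v_\theta(B)&\theta<t\\ v_\theta(B\cup S)-v_\theta(S)&\theta\ge t.\end{cases}$$
Both families are piecewise constant and inherit convexity from $v_\theta$. We check that the restrictions of $p$ to $S$ and to $R$ lie in the cores of their averages.

Let $A\subseteq S$. Convexity, applied to the sets $A\cup R$ and $Y\setminus A$, gives
$v_\theta(Y)-v_\theta(Y\setminus A)\ge v_\theta(A\cup R)-v_\theta(R)$.
Together with (\ref{eqn-gt}) this yields
$$p(A)\ \ge\ g_t(A)\ \ge\ \int_0^1v^S_\theta(A)\,d\theta,$$
and both inequalities are equalities when $A=S$.

Let $B\subseteq R$. Using (\ref{eqn-gt}) for $B\cup S$ and the equality $p(S)=g_t(S)$, we get
\begin{align*}
p(B)&\ge g_t(B\cup S)-g_t(S)\\
&=\int_0^t\big[v_\theta(R)-v_\theta(R\setminus B)\big]\,d\theta+\int_t^1\big[v_\theta(B\cup S)-v_\theta(S)\big]\,d\theta
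\ \ge\ \int_0^1v^R_\theta(B)\,d\theta,
\end{align*}
where the last step is convexity for the disjoint sets $B$ and $R\setminus B$. Both inequalities are equalities when $B=R$.

The induction hypothesis now provides switching trees on $S$ and on $R$, with orders $\succ^S_\theta$ and $\succ^R_\theta$. Attach them to the root. The resulting order $\succ_\theta$ ranks $S$ above $R$ exactly when $\theta<t$. By the definition of the two families, $m(v_\theta,\succ_\theta)$ therefore coincides with $m(v^S_\theta,\succ^S_\theta)$ on $S$ and with $m(v^R_\theta,\succ^R_\theta)$ on $R$. Integrating over $\theta$ gives $p$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-tree}]
For the first claim, apply Lemma \ref{lemma-tree} with $p=\lambda$ and $v_\theta=v_\mu$ for all $\theta$.

A switching tree on $X$ has $n-1$ thresholds, so it produces at most $n$ orders. Any set of two or more alternatives is split, as group separability requires, by the two branches of its lowest common ancestor. As $\theta$ grows, the ranking of a pair changes at most once, and only in favor of the leaf on the right. This is single crossing.

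Finally, take a triple and name it so that its lowest common ancestor separates $a$ from $\{b,c\}$. Then $a$ is never in the middle. Only two thresholds affect the triple, so it is ranked in at most three ways. Lemma \ref{lemma-patterns}(ii) completes the proof.
\end{proof}

The threshold at the root has a direct reading in terms of the data. If some menu in the support of $\mu$ is not a singleton, it is the minimum of
$$\frac{\lambda(A)-v_\mu(A)}{1-v_\mu(A)-v_\mu(X\setminus A)}$$
over the sets $A$ for which the denominator is positive. \citet[Section 4]{AR22} give this ratio as an upper bound on the share of agents who rank all of $A$ above all other alternatives. The construction shows that the smallest of these bounds is attained.

\begin{example}
For the dataset of Example \ref{example-rounding} the ratio is $4/9$ for singletons and $5/9$ for pairs. We may thus separate $a$ from $\{b,c\}$ at the threshold $4/9$, and then $b$ from $c$ at the threshold $11/18$. The orders $abc$, $bca$ and $cba$ receive probabilities $8/18$, $3/18$ and $7/18$. Each order chooses its best alternative with frequency $3/4$ and its second with frequency $1/4$, so $\lambda$ is uniform. The same data are thus explained by a cycle and by a top swap.
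\end{example}

\subsection{A prescribed order}

When alternatives are naturally ordered, say by riskiness, single crossing is imposed with respect to that order. This requirement refers to the names of the alternatives, so Proposition \ref{prop-main} does not cover it. It follows from Lemma \ref{lemma-onto} that it too cannot be refuted.

\begin{proposition}\label{prop-SC}
For every $\rhd\in O$, every rationalizable dataset is RUM rationalized by some $\nu$ whose support has at most $n$ orders and is single crossing with respect to $\rhd$.
\end{proposition}

\begin{proof}
Choose $x\in(0,1)^X$ with $x_a>x_b$ whenever $a\rhd b$. Given $\tau\in\RR^X$, let type $\theta\in[0,1)$ rank the alternatives by the utilities $\tau_a+\theta x_a$. Only finitely many types have ties, so a uniform $\theta$ induces a distribution over $O$. The order of a type without ties is locally constant in $\tau$, so by dominated convergence this distribution is continuous in $\tau$. If $\tau_a-\tau_b\ge1$, then all types prefer $a$ to $b$. By Lemma \ref{lemma-onto}, some $\tau$ rationalizes the dataset.

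When $a\rhd b$, the utility difference between $a$ and $b$ increases with $\theta$, so the support is single crossing. The vectors $\lambda_\succ$ lie in an affine space of dimension $n-1$. By Carath\'eodory's theorem, at most $n$ orders from the support suffice to generate $\lambda$, and they remain single crossing.
\end{proof}

\section{Refutable restrictions}\label{sec-testable}

We begin with the only case that needs four alternatives. For $Y\subseteq X$, let $\mu_Y$ be the uniform distribution on the binary menus contained in $Y$. For $y\in Y$, let $s_\succ(y)$ be the number of elements of $Y$ that $\succ$ ranks below $y$. If $\nu$ RUM rationalizes $(\mu_Y,\lambda)$, then the data reveal the average scores:
\begin{equation}\label{eqn-score}
s(y):=\sum_\succ\nu(\succ)s_\succ(y)=\binom{|Y|}{2}\lambda(y).
\end{equation}
Throughout this section $\lambda$ is zero outside $Y$, and positions refer to the ranking of $Y$ unless a triple is specified.

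\begin{proposition}\label{prop-SP}
Let $|Y|=4$ and let $\lambda=\frac1{13}(4,3,3,3)$ on $Y$. Then $(\mu_Y,\lambda)$ is rationalizable. For every $\nu$ that RUM rationalizes it, there is a triple in $Y$ each of whose members is ranked last in the triple by some order in the support of $\nu$. In particular, the support is not single-peaked with any axis.
\end{proposition}

\begin{proof}
Each pair in $Y$ has $\lambda$-mass at least $6/13\ge1/6$, and each triple at least $9/13\ge1/2$. So (\ref{eqn-core}) holds. By (\ref{eqn-score}), one average score is $24/13$ and the other three are $18/13$. All four lie strictly between $0$ and $2$.

Suppose that every triple in $Y$ has a member that is never last in it. Then at most two alternatives are ever last in $Y$. No alternative is always last, because the average scores are positive. So exactly two are sometimes last. Call them $a$ and $b$, and call the others $x$ and $y$.

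In each of the triples $\{a,x,y\}$ and $\{b,x,y\}$, a member that is never last must be $x$ or $y$. Suppose the same alternative, say $x$, serves in both. An order that ranks $a$ last then ranks $x$ above $a$ and above one of $b,y$, and similarly if it ranks $b$ last. This gives $s(x)\ge2$, which is false. We may therefore assume that $x$ is never last in $\{a,x,y\}$ and that $y$ is never last in $\{b,x,y\}$.

We claim that every order in the support satisfies
$$3s_\succ(x)\ge s_\succ(a)+3.$$
This is clear if $s_\succ(x)\ge2$. Otherwise $x$ is above exactly one alternative. That alternative is last, so it is $a$ or $b$, and it belongs to $\{a,y\}$. Hence it is $a$, and the claim holds with equality. In the same way $3s_\succ(y)\ge s_\succ(b)+3$.

Both inequalities pass to the average scores. In one of the disjoint pairs $\{a,x\}$ and $\{b,y\}$ both averages equal $18/13$, and for that pair we obtain $36/13\ge3$, a contradiction.
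\end{proof}

Two more lemmas are needed, and both are proved in the Appendix.

\begin{lemma}\label{lemma-closed}
The set of $\FF$-rationalizable datasets is closed. Every rationalizable dataset is a limit of datasets whose menu distribution has full support and which are interior points, in $\Delta(\XX)\times\Delta(X)$, of the set of rationalizable datasets.
\end{lemma}

\begin{lemma}\label{lemma-three}
If $n=3$ and $\{\sfP,\sfT\}\subseteq\FF$, then $\FF$ has no testable implications on $X$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop-main}]
Condition 2 clearly implies condition 1. The converse follows from Carath\'eodory's theorem, since a non-empty subset of a set that satisfies $\FF$ also satisfies $\FF$. Condition 3 implies condition 1 by Proposition \ref{prop-rounding} and Lemma \ref{lemma-patterns}(i) when $\{\sfP,\sfC\}\subseteq\FF$, by Proposition \ref{prop-tree} when $\{\sfT,\sfB\}\subseteq\FF$, and by Lemma \ref{lemma-three} in the additional case for $n=3$.

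To show that condition 1 implies condition 3, we exhibit a rationalizable dataset that is not $\FF$-rationalizable in each of four cases. In the first three, $Y=\{a,b,c\}$ is any triple in $X$.

\medskip
\noindent\emph{Case 1: $\sfT,\sfC\notin\FF$.} Let $\mu$ put probability one on the menu $Y$, and let $\lambda$ be uniform on $Y$. In any RUM rationalization each member of $Y$ is first for some type. By Lemma \ref{lemma-patterns}(iii), a top swap or a cycle occurs.

\medskip
\noindent\emph{Case 2: $\sfB,\sfP\notin\FF$.} Take $\mu_Y$ and $\lambda=\frac15(3,1,1)$, which satisfy (\ref{eqn-core}). In any RUM rationalization $s(a)=9/5$ and $s(b)=s(c)$. The probability $q$ that $a$ is not first therefore satisfies $0<q\le1/5$. If $acb$ had probability zero, we would have $s(b)-s(c)\ge(1-q)-2q>0$. So $acb$ occurs, and by symmetry so does $abc$. As $q>0$, some third order ranks $a$ second or last. It completes a path in the former event and a bottom swap in the latter.

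\medskip
\noindent\emph{Case 3: $\sfT,\sfP\notin\FF$.} Take $\mu_Y$ and $\lambda=\frac1{15}(1,7,7)$. Reversing all orders replaces each score $s$ by $2-s$, and so maps the RUM rationalizations of Case 2 bijectively onto those of this dataset. Reversal turns paths into paths and bottom swaps into top swaps. Hence the dataset is rationalizable, and a path or a top swap always occurs.

\medskip
\noindent\emph{Case 4: $\sfB,\sfC\notin\FF$ and $n\ge4$.} Take the dataset of Proposition \ref{prop-SP}. By Lemma \ref{lemma-patterns}(iii), a bottom swap or a cycle occurs in every RUM rationalization.

\medskip
Now suppose that condition 3 fails. If $n\ge4$, then $\FF$ omits one of $\sfT,\sfB$ and one of $\sfP,\sfC$, so one of the four cases applies. If $n=3$ and $\sfT\notin\FF$, then Case 1 or Case 3 applies. If $n=3$ and $\sfT\in\FF$, then $\FF$ omits both $\sfB$ and $\sfP$, and Case 2 applies. Thus condition 1 fails.

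Finally, take a rationalizable dataset that is not $\FF$-rationalizable. By Lemma \ref{lemma-closed}, it has an open neighborhood with no $\FF$-rationalizable member, and this neighborhood meets the interior of the set of rationalizable datasets. The intersection is the required open set.
\end{proof}

\section{Final comments}

A marginal dataset says little about how preferences differ within a population. It can never show that a Condorcet cycle is present, and it can never show that two agents hold opposite views of three alternatives. Yet it can show that at least one of these two things happens, as Case 1 above demonstrates. Assumptions that cannot be refuted separately may thus be refuted together.

The constructions do not depend on the special form of $v_\mu$. Lemma \ref{lemma-tree} shows that every core allocation of a convex game is the average marginal vector of a switching tree. Lemma \ref{lemma-onto}, applied to the rounding model, shows that every core allocation of an arbitrary game is a mixture of at most $n$ marginal vectors whose orders never rank a triple in opposite ways. This refines the theorem of \citet{Weber88} that the core lies in the convex hull of the marginal vectors.

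Two questions remain open. For a refutable restriction we have found data that reject it, but we have not described all the datasets consistent with it. Also, our classification concerns restrictions on triples that ignore labels. Restrictions on four or more alternatives at a time, or restrictions that refer to a given order as in Proposition \ref{prop-SC}, may admit further minimal models.

\begin{thebibliography}{99}

\bibitem[Apesteguia et~al.(2017)]{ABL17}
J.~Apesteguia, M.~A. Ballester, and J.~Lu. Single-crossing random utility models. \emph{Econometrica}, 85:661--674, 2017.

\bibitem[Azrieli and Rehbeck(2022)]{AR22}
Y.~Azrieli and J.~Rehbeck. Marginal stochastic choice. arXiv preprint, August 2022.

\bibitem[Azrieli and Rehbeck(2025)]{AR25}
Y.~Azrieli and J.~Rehbeck. Marginal stochastic choice. Version of July 11, 2025, accepted at \emph{Theoretical Economics}.

\bibitem[Berry(1994)]{Berry94}
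S.~Berry. Estimating discrete-choice models of product differentiation. \emph{RAND Journal of Economics}, 25:242--262, 1994.

\bibitem[Berry et~al.(2013)]{BGH13}
S.~Berry, A.~Gandhi, and P.~Haile. Connected substitutes and invertibility of demand. \emph{Econometrica}, 81:2087--2111, 2013.

\bibitem[Berry and Pakes(2007)]{BP07}
S.~Berry and A.~Pakes. The pure characteristics demand model. \emph{International Economic Review}, 48:1193--1225, 2007.

\bibitem[Boehmer et~al.(2023)]{Boehmer23}
N.~Boehmer, J.-Y. Cai, P.~Faliszewski, A.~Z. Fan, {\L}.~Janeczko, A.~Kaczmarczyk, and T.~W\c{a}s. Properties of position matrices and their elections. arXiv:2303.02538, 2023.

\bibitem[Brady et~al.(2026)]{BDW26}
T.~Brady, E.~Delucchi, and C.~Watt. Triangulating the permutahedron. arXiv:2607.07567, 2026.

\bibitem[Defant et~al.(2025)]{DSW25}
C.~Defant, M.~Sherman-Bennett, and N.~Williams. Permutahedron triangulations via total linear stability and the dual braid group. arXiv:2509.11497, 2025.

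\bibitem[Elkind et~al.(2022)]{ELP22}
E.~Elkind, M.~Lackner, and D.~Peters. Preference restrictions in computational social choice: A survey. arXiv:2205.09092, 2022.

\bibitem[Inada(1964)]{Inada64}
K.~Inada. A note on the simple majority decision rule. \emph{Econometrica}, 32:525--531, 1964.

\bibitem[Karpov(2019)]{Karpov19}
A.~Karpov. On the number of group-separable preference profiles. \emph{Group Decision and Negotiation}, 28:501--517, 2019.

\bibitem[Madow(1949)]{Madow49}
W.~G. Madow. On the theory of systematic sampling, II. \emph{Annals of Mathematical Statistics}, 20:333--354, 1949.

\bibitem[Sen(1966)]{Sen66}
A.~K. Sen. A possibility theorem on majority decisions. \emph{Econometrica}, 34:491--499, 1966.

\bibitem[Shapley(1971)]{Shapley71}
L.~S. Shapley. Cores of convex games. \emph{International Journal of Game Theory}, 1:11--26, 1971.

\bibitem[Slinko(2019)]{Slinko19}
A.~Slinko. Condorcet domains satisfying Arrow's single-peakedness. \emph{Journal of Mathematical Economics}, 84:166--175, 2019.

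\bibitem[Weber(1988)]{Weber88}
R.~J. Weber. Probabilistic values for games. In A.~E. Roth, editor, \emph{The Shapley Value}, pages 101--119. Cambridge University Press, 1988.

\end{thebibliography}

\appendix

\section{Proofs}

\noindent\textbf{Proof of Lemma \ref{lemma-patterns}}

\smallskip

(i) The six orders form three opposite pairs. So $E$ has no opposite orders if and only if it is contained in one of the eight sets that take one order from each pair. The six copies of $\sfP$ and the two copies of $\sfC$ are such sets, and hence they are all of them.

(ii) The orders in which $a$ is not in the middle are $abc$, $acb$, $bca$ and $cba$. Any three of them have $a$ twice at one end and once at the other, so they form a top swap or a bottom swap. Conversely, each top or bottom swap has an alternative that is never in the middle.

(iii) In both $\sfB$ and $\sfC$ each alternative is last once. Conversely, choose three orders in $E$ with distinct last elements. If two of them have the same first element, then that element is last in the third order, and we have a bottom swap. Otherwise the map from the last element of each order to its first element is a permutation without fixed points, hence a 3-cycle, and the orders form a copy of $\sfC$. The second statement follows by reversing all orders. \qed

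\bigskip

\noindent\textbf{Proof of Lemma \ref{lemma-onto}}

\smallskip

Write $\Lambda(\tau)=\sum_\succ\nu_\tau(\succ)\,m(v,\succ)$ and $K=[0,n-1]^X$. Map $\tau\in K$ to $\tau+p-\Lambda(\tau)$ and then truncate each coordinate to $[0,n-1]$. This is a continuous map of $K$ into itself, so it has a fixed point $\tau$ by Brouwer's theorem. With $p'=\Lambda(\tau)$, the fixed point property gives
\begin{equation}\label{eqn-fixed}
\tau_a>0\ \Longrightarrow\ p(a)\ge p'(a),\qquad\qquad \tau_a<n-1\ \Longrightarrow\ p(a)\le p'(a).
\end{equation}
Also $p(X)=v(X)=p'(X)$. If all coordinates of $\tau$ are positive, or all are below $n-1$, it follows that $p=p'$.

Otherwise the smallest coordinate is $0$ and the largest is $n-1$. When the $n$ coordinates are sorted, two consecutive ones then differ by at least $1$. Let $S$ be the set of alternatives below this gap. Every order in the support of $\nu_\tau$ ranks $S$ below $X\setminus S$, so $p'(S)=v(S)\le p(S)$. On $S$ we have $\tau_a<n-1$, so $p(a)\le p'(a)$ by (\ref{eqn-fixed}), and therefore $p=p'$ on $S$. Outside $S$ we have $\tau_a>0$, so $p(a)\ge p'(a)$. Since the totals agree, $p=p'$ there as well. \qed

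\bigskip

\noindent\textbf{Proof of Proposition \ref{prop-ident}}

\smallskip

Fix $a\in X$. Adding a constant to $\tau'$ does not change $\nu_{\tau'}$, so we may assume $\tau'_a=\tau_a$. Partition $X$ into the sets $H$, $Z$ and $L$ on which $\tau'-\tau$ is positive, zero and negative, respectively. Draw a menu $A$ from $\mu$ and, independently, a uniform type $\theta$. Let $c$ and $c'$ be the alternatives that this type chooses from $A$ under $\tau$ and under $\tau'$. Both have distribution $\lambda$.

In passing from $\tau$ to $\tau'$, grades in $H$ weakly rise and all other grades weakly fall. If $c\in H$, then $c$ still beats every element of $A\setminus H$, and so $c'\in H$. The events $\{c\in H\}\subseteq\{c'\in H\}$ both have probability $\lambda(H)$, and thus they coincide almost surely. Exchanging $\tau$ and $\tau'$ shows the same for $\{c'\in L\}$ and $\{c\in L\}$. Hence $\{c\in Z\}$ and $\{c'\in Z\}$ coincide almost surely.

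The two orders of type $\theta$ agree on $Z$. So when $c$ and $c'$ both lie in $Z$ they are equal, each being the best element of $A\cap Z$. As $a\in Z$, the events $\{c=a\}$ and $\{c'=a\}$ coincide almost surely. Conditioning on a menu $A$ with $\mu(A)>0$ gives $\pi_\tau(a|A)=\pi_{\tau'}(a|A)$. Since $a$ was arbitrary, this proves the first claim, and the second follows from (\ref{eqn-min}). \qed

\bigskip

\noindent\textbf{Proof of Lemma \ref{lemma-closed}}

\smallskip

For each $D\subseteq O$ that satisfies $\FF$, the datasets generated by distributions on $D$ form a continuous image of the compact set $\Delta(\XX)\times\Delta(D)$. The set of $\FF$-rationalizable datasets is the union of these finitely many images, so it is closed.

Let $\pi$ rationalize $(\mu,\lambda)$. Mix $\mu$ and each $\pi(\cdot|A)$ with the corresponding uniform distribution, giving the latter weight $\varepsilon>0$. Denote the results by $\mu^\varepsilon$ and $\pi^\varepsilon$, and the induced distribution of choices by $\lambda^\varepsilon$. Then $\mu^\varepsilon$ has full support, and $(\mu^\varepsilon,\lambda^\varepsilon)\to(\mu,\lambda)$ as $\varepsilon\to0$. For every menu $A\ne X$,
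$$\lambda^\varepsilon(A)-v_{\mu^\varepsilon}(A)\ \ge\ \mu^\varepsilon(X)\sum_{a\in A}\pi^\varepsilon(a|X)\ >\ 0.$$
Hence (\ref{eqn-core}) holds throughout a neighborhood of $(\mu^\varepsilon,\lambda^\varepsilon)$, and Proposition \ref{prop-AR} applies. \qed

\bigskip

\noindent\textbf{Proof of Lemma \ref{lemma-three}}

\smallskip

By Lemma \ref{lemma-closed} we may assume that $\mu$ has full support. For $x\in X$, let $M_x>0$ be the probability of the non-singleton menus that contain $x$, and consider the affine function $r_x(\lambda)=[\lambda(x)-\mu(\{x\})]/M_x$. On $Core(v_\mu)$ it takes values in $[0,1]$. At $\lambda_\succ$ it equals $1$ if $x$ is first, equals $0$ if $x$ is last, and lies strictly between otherwise. In particular, the six vectors $\lambda_\succ$ are distinct.

The extreme points of the core of a convex game are exactly its marginal vectors \citep{Shapley71}, so $Core(v_\mu)$ is a hexagon. Two orders with the same first or the same last element $x$ give vertices on a common supporting line, $r_x=1$ or $r_x=0$. The vertices therefore appear in the cyclic order of Figure \ref{fig-patterns}.

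Let $\lambda\in Core(v_\mu)$. Then
$$\sum_{|A|\ge2}\mu(A)\sum_{x\in A}r_x(\lambda)=\sum_{x\in X}M_x\,r_x(\lambda)=\sum_{|A|\ge2}\mu(A).$$
So some menu with at least two elements has $\sum_{x\in A}r_x(\lambda)\le1$. Since the terms are non-negative, we may name the alternatives so that $r_a(\lambda)+r_c(\lambda)\le1$.

The function $r_a+r_c$ equals $1$ at the vertices $abc$ and $cba$, is below $1$ at $bac$ and $bca$, and is above $1$ at $acb$ and $cab$. Thus $\lambda$ lies in the quadrilateral with vertices $abc$, $bac$, $bca$, $cba$. The diagonal from $abc$ to $bca$ divides it into the triangles $\{abc,bac,bca\}$ and $\{abc,bca,cba\}$. The first is a path and the second is a top swap, so $(\mu,\lambda)$ is $\FF$-rationalizable. \qed

\end{document}
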